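\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Est}{\mathit{Est}}
\newcommand{\Er}{\mathit{Er}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\med}{median}

\begin{document}

\title{A short proof and a correction of the error bound for LDPJoinSketch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LDPJoinSketch, due to Zhang, Liu and Yin, estimates the size of a join under local differential privacy from two sketches with $k$ lines and $m$ columns. Their main theorem bounds the estimation error. That theorem is false as printed, so we cannot prove it for all inputs. We give a short proof that it holds, with its original constants, whenever both tables have at least $4mkc_\epsilon^2$ records, where $c_\epsilon=(e^\epsilon+1)/(e^\epsilon-1)$. The same proof shows that it holds for all tables once its term $kc_\epsilon^2$ is replaced by $mkc_\epsilon^2$. Both the size condition and the replacement are optimal up to absolute constants for large $m$. The proof of the bound consists of two elementary lemmas. It needs only pairwise independent hashing, and it accounts for the dependence between the lines of the sketch.
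\end{abstract}

\section{Introduction}\label{sec:intro}
The size of an equi-join is the inner product of two frequency vectors, and linear sketches are a standard way to estimate it~\cite{AGMS,CG}. Under local differential privacy (LDP)~\cite{KLNRS}, the sketches must be built from reports that the users have already randomized. Zhang, Liu and Yin~\cite{ZLY} designed LDPJoinSketch for this purpose.

Let the join attributes $A$ and $B$ have $n_A$ and $n_B$ records (written $F_1(A)$ and $F_1(B)$ in~\cite{ZLY}). Let $\Er$ be the error of the estimate obtained from $k\times m$ sketches with privacy budget $\epsilon$. Put $c_\epsilon=\frac{e^\epsilon+1}{e^\epsilon-1}$ and
\begin{equation}
K=kc_\epsilon^2,\qquad T(a)=\frac{4}{\sqrt m}(n_A+a)(n_B+a).
\end{equation}
The main theorem of~\cite{ZLY}, Theorem~5 there, asserts that for $k=4\log\frac1\delta$,
\begin{equation}\label{eq:printed}
\Pr\Big[|\Er|\ge T\Big(\frac{K-1}{2}\Big)\Big]\le\delta .
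\end{equation}
It is reached through three theorems and four lemmas, which work from the moments of individual counters.

Any proof of such a bound faces two challenges. \textbf{Challenge I, a report adds noise to every counter of its line.} Lemma~3 of~\cite{ZLY} charges this noise only to the counter that the user's value is hashed to. A factor $m$ is lost, and~\eqref{eq:printed} can fail with probability one. \textbf{Challenge II, the lines are dependent.} Each user reports to exactly one line. The Chernoff bound for independent trials, which~\cite{ZLY} invokes for the median, therefore does not apply as it stands.

\textbf{Main idea.} For Challenge I, we treat a user's contribution to a line as one vector. Its second-moment matrix is $K$ times the identity, so the variance of the line's estimate can be bounded by counting pairs of users. For Challenge II, a Cauchy--Schwarz argument shows that the dependence costs only a factor two in the Chernoff exponent. The original constants leave enough room to pay for it.

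Our contributions are as follows.
\begin{itemize}
\item We give a \textbf{short, self-contained proof} of~\eqref{eq:printed} for $n_A,n_B\ge4mK$, and of~\eqref{eq:printed} with $mK$ in place of $K$ for all tables (Theorem~\ref{thm:main}). The protocol, the constant $4$ and the number of lines are unchanged.
\item We show that \textbf{the correction is necessary}. Example~\ref{ex:counter} refutes~\eqref{eq:printed}, and Theorem~\ref{thm:sharp} shows that $mK$ is the right order in both of our statements.
\end{itemize}

\section{Related work}\label{sec:related}
\textbf{Sketches for join size.} LDPJoinSketch combines the fast-AGMS sketch~\cite{CG}, a descendant of the AGMS sketch~\cite{AGMS}, with Hadamard sampling~\cite{Apple}. Like~\cite{ZLY}, we follow the classical plan of bounding a variance and then taking a median~\cite{AMS}. We know of no analysis of this join estimator other than~\cite{ZLY}. Pagh and Sejer~\cite{PS} analyze join size estimation from CountSketches with Gaussian noise in the central model, where the lines are independent. Their error has a sketch term, a sketch--noise term and a noise--noise term, and the three kinds of covariance in our Lemma~\ref{lem:var} play the same roles. Ghazi et al.~\cite{GKKMS} estimate quadratic forms from locally randomized vectors, with an error term that likewise grows with the dimension.

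\textbf{Medians under LDP.} Bassily et al.~\cite{BNST} use essentially the same client for frequency estimation. They treat the random division of users by Poisson approximation, which leads to $k$ of order $\log(n/\delta)$ for $n$ users. Wu and Wirth~\cite{WW} reach order $\log(1/\delta)$ for frequency estimation by controlling four kinds of good lines with Chernoff and martingale bounds. Here one product inequality, Lemma~\ref{lem:prod}, handles all sources of error together.

\textbf{Tools.} Sorting covariances by the number of shared indices is Hoeffding's method for $U$-statistics~\cite{Hoeffding}. We do not claim Lemma~\ref{lem:prod} as a new inequality. Its one-element case is a special case of the permanent inequality of Carlen, Lieb and Loss~\cite[Eq.~(1.4)]{CLL}, and the general case follows by standard tensorization. We prove it directly, so that nothing is taken from~\cite{CLL} without proof.

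\section{Preliminaries}\label{sec:prelim}

\subsection{Join size and hash functions}
We regard $A$ and $B$ as disjoint nonempty sets of users, one for each record. User $i$ holds a fixed value $d_i$, and
\[
|A\Join B|=\sum_{u\in A}\sum_{v\in B}\ind\{d_u=d_v\}.
\]
Line $j\in[k]$ has a random hash function $h_j$ with values in $[m]$ and a random sign function $\xi_j$ with values in $\{-1,+1\}$. These $2k$ functions are independent and are shared by the two tables. We assume only that, for $d\ne d'$,
\begin{equation}\label{eq:hash}
\Pr[h_j(d)=h_j(d')]\le\frac1m,\qquad \E[\xi_j(d)\xi_j(d')]=0.
\end{equation}
The hash functions of the fast-AGMS sketch satisfy~\eqref{eq:hash}.

Logarithms are natural. For even $k$, the median is taken to be the lower middle value, the upper middle value, or their mean; any one of these conventions may be fixed.

\subsection{Hadamard matrix}
Let $m$ be a power of two, and let $H$ be the Hadamard matrix of order $m$. Its entries are $\pm1$, and $HH^{\top}=mI$. We write $H_l$ for its $l$th column and $e_x$ for the $x$th standard basis vector. If $L$ is uniform in $[m]$, then
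\begin{equation}\label{eq:had}
\E[H_LH_L^{\top}]=\tfrac1m HH^{\top}=I.
\end{equation}

\section{LDPJoinSketch and its error}\label{sec:main}
We recall the protocol of~\cite{ZLY} and then prove the error bound.

\subsection{Client-side}
User $i$ draws a uniform line $J_i\in[k]$, a uniform column $L_i\in[m]$, and a sign $b_i$ with $\Pr[b_i=-1]=\frac{1}{e^\epsilon+1}$, so that $\E[b_i]=1/c_\epsilon$. All these draws are independent of each other and of the hash functions. The user sends $(y_i,J_i,L_i)$, where
\[
y_i=b_i\,\xi_{J_i}(d_i)\,H[h_{J_i}(d_i),L_i].
\]
For any value and any hash functions, each possible report has probability $\frac{1}{km(e^\epsilon+1)}$ or $e^\epsilon$ times that. Changing the value thus changes this probability by a factor of at most $e^\epsilon$, which is the $\epsilon$-LDP guarantee.

\subsection{Server-side}
For each table, the server starts from a zero $k\times m$ array and adds $kc_\epsilon y_i$ at position $(J_i,L_i)$ for every report. It then multiplies the array on the right by $H^{\top}$. Written as a column vector, line $j$ of the sketch of $A$ is
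\[
M_A[j]=kc_\epsilon\sum_{u\in A}\ind\{J_u=j\}\,y_uH_{L_u},
\]
and likewise for $B$. The server computes
\[
\Est_j=M_A[j]^{\top}M_B[j],\qquad \Est=\med_{j\in[k]}\Est_j .
\]
The error is $\Er=\Est-|A\Join B|$.

\subsection{Error analysis}
Step~1 describes one user, Step~2 one line, and Step~3 the median of the lines.

\smallskip
\noindent\textbf{Step 1. The two moments of one user.}
Fix a line $j$. Let $s_i=\xi_j(d_i)e_{h_j(d_i)}$ be what user $i$ would add to it in the non-private sketch. The actual contribution is
\[
X_i=kc_\epsilon\ind\{J_i=j\}\,y_iH_{L_i}.
\]
When $J_i=j$ we have $y_i=b_iH_{L_i}^{\top}s_i$, and $y_i^2=1$ always. Given the hash functions, the $X_i$ are independent, and~\eqref{eq:had} gives
\begin{equation}\label{eq:moments}
\E[X_i\mid h,\xi]=s_i,\qquad \E[X_iX_i^{\top}\mid h,\xi]=KI.
\end{equation}

\smallskip
\noindent\textbf{Step 2. The mean and variance of one line.}
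\begin{lemma}\label{lem:var}
$\E[\Est_j]=|A\Join B|$, and $\Var[\Est_j]\le V$, where
\[
V=\frac{n_An_B}{m}\,(n_A-1+mK)(n_B-1+mK).
\]
\end{lemma}
\begin{proof}
Put $Z_{uv}=X_u^{\top}X_v$ and $z_{uv}=s_u^{\top}s_v$. If $d_u=d_v$, then $z_{uv}=1$. Otherwise $\E[z_{uv}]=0$ and $\E[z_{uv}^2]\le1/m$ by~\eqref{eq:hash}. So for any two distinct users, by~\eqref{eq:moments},
\[
\E[Z_{uv}]=\E[z_{uv}]=\ind\{d_u=d_v\},\quad \Var[z_{uv}]\le\tfrac1m .
\]
Since $\Est_j=\sum_{u\in A,v\in B}Z_{uv}$, this gives the mean.

Now let $(u,v),(u',v')\in A\times B$ have $r\in\{0,1,2\}$ users in common. We claim that
\begin{equation}\label{eq:cov}
\Cov(Z_{uv},Z_{u'v'})\le(mK)^r/m .
\end{equation}
If $r=0$, then conditioning on the hash functions shows that the covariance equals $\Cov(z_{uv},z_{u'v'})$. This is at most $1/m$ by Cauchy--Schwarz. If $r\ge1$, say $u=u'$, then the covariance is at most
\[
\E[Z_{uv}Z_{uv'}]=\E[X_v^{\top}X_uX_u^{\top}X_{v'}]=K\,\E[X_v^{\top}X_{v'}],
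\]
because both means are nonnegative. The last expectation is at most $1$ if $v\ne v'$, and it is $\operatorname{tr}(KI)=mK$ if $v=v'$. This proves~\eqref{eq:cov}.

For each of the $n_An_B$ pairs $(u,v)$, the bounds~\eqref{eq:cov} sum over $(u',v')$ to $(n_A-1+mK)(n_B-1+mK)/m$.
\end{proof}

\noindent\textbf{Step 3. The median of dependent lines.}
The next lemma takes the place of independence in the Chernoff bound.

\begin{lemma}\label{lem:prod}
Put each element of a finite set $U$, independently and uniformly, into one of the sets $S_1,\dots,S_k$. For any positive functions $g_1,\dots,g_k$ on the subsets of $U$,
\[
\E\Big[\prod_{j=1}^k g_j(S_j)\Big]\le\prod_{j=1}^k\sqrt{\E[g_j(S_j)^2]} .
\]
\end{lemma}
\begin{proof}
First let $|U|=1$. Rescale so that $g_j(\emptyset)=1$, and put $t_j=g_j(U)$. The left side is $\frac1k\sum_jt_j$. With $p_j=\max(t_j,1)$ and $q_j=\min(t_j,1)$, the square of the right side is
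\begin{align*}
&\prod_j\Big(1+\frac{p_j^2-1}{k}\Big)\prod_j\Big(1+\frac{q_j^2-1}{k}\Big)\\
&\qquad\ge\Big(\frac1k\sum_jp_j^2\Big)\Big(\frac1k\sum_jq_j^2\Big)\ge\Big(\frac1k\sum_jt_j\Big)^2 .
\end{align*}
The first step uses $\prod_j(1+x_j)\ge1+\sum_jx_j$, which holds for numbers $x_j\ge-1$ of a common sign. The second is Cauchy--Schwarz, with $p_jq_j=t_j$.

For larger $U$, pick $i\in U$ and condition on all the sets $R_j=S_j\setminus\{i\}$. The case just proved bounds the conditional expectation of the product by $\prod_j\tilde g_j(R_j)$, where
\[
\tilde g_j(R)=\sqrt{(1-\tfrac1k)\,g_j(R)^2+\tfrac1k\,g_j(R\cup\{i\})^2}.
\]
Since $\E[\tilde g_j(R_j)^2]=\E[g_j(S_j)^2]$, induction on $|U|$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\delta<1$ and $k\ge4\log\frac1\delta$. Then $\Pr[|\Er|\ge\sqrt{10V}]\le\delta$. In particular:
\begin{enumerate}
\item[(a)] For all tables, $\Pr\big[|\Er|\ge T\big(\frac{mK-1}{2}\big)\big]\le\delta$.
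\item[(b)] If $n_A,n_B\ge4mK$, then $\Pr[|\Er|\ge T(0)]\le\delta$, and hence~\eqref{eq:printed} holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\chi_j$ be the indicator of the event that $\Est_j$ differs from $|A\Join B|$ by at least $\sqrt{10V}$. By Lemma~\ref{lem:var} and Chebyshev's inequality, $\E[\chi_j]\le\frac1{10}$.

Let $S_j=\{i\in A\cup B:J_i=j\}$. Given $S_1,\dots,S_k$, the variable $\chi_j$ is a function of $h_j$, $\xi_j$ and $(L_i,b_i)_{i\in S_j}$. So the $\chi_j$ are conditionally independent, and the conditional mean of $3^{\chi_j}$ is a function $g_j(S_j)$ of $S_j$ alone. By Jensen's inequality, $\E[g_j(S_j)^2]\le\E[9^{\chi_j}]\le\frac95$. Lemma~\ref{lem:prod} now gives
\[
\E\big[3^{\sum_j\chi_j}\big]=\E\Big[\prod_jg_j(S_j)\Big]\le(9/5)^{k/2}.
\]
If the median is off by $\sqrt{10V}$ or more, then $\sum_j\chi_j\ge k/2$. By Markov's inequality, this has probability at most
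\[
3^{-k/2}(9/5)^{k/2}=(9/25)^{k/4}<e^{-k/4}\le\delta .
\]

For (a), use $\sqrt{10}<4$ and $\sqrt{n(n-1+mK)}\le n+\frac{mK-1}{2}$. Under the hypothesis of (b), $10V\le10(\frac54)^2n_A^2n_B^2/m<T(0)^2$.
\end{proof}

The accuracy comparison in~\cite{ZLY} uses $k=18$, $m=1024$ and $\epsilon=4$. For these parameters $4mK<80{,}000$, while the smallest dataset there has $352{,}936$ records.

\section{Necessity of the correction}\label{sec:sharp}
This section is not needed for Theorem~\ref{thm:main}. It shows that the gap between that theorem and~\eqref{eq:printed} cannot be closed.

\subsection{A counterexample}
\begin{example}\label{ex:counter}
Let each table have one user, let the two values be equal, and let $k\ge3$. At most one $\Est_j$ is nonzero, so $\Est=0$ and $|\Er|=1$ always. The threshold in~\eqref{eq:printed} is $(K+1)^2/\sqrt m$. Hence the event in~\eqref{eq:printed} has probability one whenever $m\ge(K+1)^4$. One instance is $k=4$, $\epsilon=4$, $m=1024$, where $\delta=1/e$ and the threshold is below $0.88$.
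\end{example}

\subsection{Optimality of the order $mK$}
\begin{theorem}\label{thm:sharp}
Fix $k\ge1$ and $\epsilon>0$, and let $\delta=e^{-k/4}$. For every sufficiently large power of two $m$, put $n=\lceil mK/1024\rceil$. There are tables with $n_A,n_B\ge n$ for which
\[
\Pr[|\Er|\ge T(n)]>\delta .
\]
\end{theorem}
\begin{proof}
Let $A$ consist of $n$ users with value $d$, and let $B$ consist of $n_B=m^3$ users with value $d'\ne d$. Then $\Er=\Est$. We let $m\to\infty$. With probability at least $1-k/m$, we have $h_j(d)\ne h_j(d')$ for all $j$. Fix any such hash functions; the estimates below are uniform in this choice.

Put $\sigma_j=\xi_j(d')e_{h_j(d')}$ and $W_j=M_A[j]^{\top}\sigma_j$. By~\eqref{eq:moments}, the vector $M_B[j]/n_B$ has mean $\sigma_j$ and covariance matrix at most $(K/n_B)I$. It is independent of $M_A[j]$, and $\|M_A[j]\|_2\le nkc_\epsilon\sqrt m$. Therefore
\[
\E\big[(\Est_j/n_B-W_j)^2\big]\le Kn^2k^2c_\epsilon^2m/n_B=O(1).
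\]
A user $u\in A$ with $J_u=j$ adds to $W_j$ the amount
\[
kc_\epsilon\,b_u\,\xi_j(d)\xi_j(d')\,H[h_j(d),L_u]\,H[h_j(d'),L_u].
\]
Distinct rows of $H$ are orthogonal, so this is $kc_\epsilon$ times a fair sign. Thus $(W_1,\dots,W_k)$ is a sum of $n$ independent vectors, each uniform on $\{\pm kc_\epsilon e_j:j\in[k]\}$, with mean zero and covariance matrix $KI$. By the central limit theorem, $(\Est_j)_{j\in[k]}/(n_B\sqrt{nK})$ converges in law to a standard Gaussian vector $G$ in $\mathbb R^k$. On the same scale, the threshold is
\[
\frac{T(n)}{n_B\sqrt{nK}}=8\sqrt{\frac{n}{mK}}\Big(1+\frac{n}{n_B}\Big)\longrightarrow\frac14 .
\]
The median is a continuous function, so it suffices to show that $\Pr[|\med G|>\frac14]>e^{-k/4}$.

The average $\bar G$ of the coordinates is a centered normal variable of variance $1/k$. It is independent of $(G_j-\bar G)_{j\in[k]}$, and hence of $(\med G)-\bar G$. Shifting a centered normal variable cannot decrease its two-sided tail. So, with $\gamma$ standard normal and $x=\sqrt k/4$,
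\begin{align*}
\Pr[|\med G|>\tfrac14]&\ge\Pr[|\gamma|>x]\\
&=e^{-x^2/2}\,\E[e^{-x|\gamma|}]\\
&\ge e^{-k/32-\sqrt k/5}>e^{-k/4}.
\end{align*}
The equality comes from shifting the Gaussian integral by $x$. The next step is Jensen's inequality, with $\E|\gamma|=\sqrt{2/\pi}<\frac45$.
\end{proof}

\textbf{Discussion.} The function $T$ is increasing on $[0,\infty)$, and $n\ge\frac{K-1}{2}$ for $m\ge512$. So Theorem~\ref{thm:sharp} has two consequences for every $k$ and $\epsilon$ and all large $m$. The term $\frac{mK-1}{2}$ in Theorem~\ref{thm:main}(a) cannot be lowered to $mK/1024$. Nor does~\eqref{eq:printed} hold under the weaker size condition $n_A,n_B\ge mK/1024$. We have not optimized these constants.

\section{Conclusion}
The error of LDPJoinSketch can be bounded with one covariance count and one product inequality. The bound stated in~\cite{ZLY} holds when both tables have at least $4mkc_\epsilon^2$ records, and it can fail when one of them is smaller by a constant factor. With $mkc_\epsilon^2$ in place of $kc_\epsilon^2$, it holds for all tables.

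\end{document}
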